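# The exact price of overlap in sequential Bayesian pooling of multi-layer groups, with application to variable selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-omics regression, features are grouped into genes and genes into pathways, and the groups overlap. Each group could be analyzed with its own model, but a shared feature needs a single answer. We ask how much each group must give up to reach that answer. For sequential pooling of predictions, we solve the problem for every group structure. Boundary cases aside, losses $c_1,\dots,c_m$ in log marginal likelihood can be guaranteed for all group models and all data if and only if $(e^{-c_1},\dots,e^{-c_m})$ satisfies Shearer's criterion for the Lovász local lemma on the overlap graph. If each group meets at most $\Delta$ others, the classical price $\log m$ can therefore be replaced by $1+\log(\Delta+1)$, however many groups there are. The exact rule may take exponential time. For bounded likelihood ratios, a polynomial-time rule pays $O(\log\Delta+\log\log m)$.

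Given exact model-X knockoffs, pooling produces one list of selected features for any sample size, dimension and outcome type. Within every group, the list controls a modified false discovery rate and competes with the best of $H$ rules designed for that group. The modification floors the denominator at order $\log(\Delta H)/\alpha$, where $\alpha$ is the level, and we show that order $\log(\Delta)/\alpha$ is necessary in the worst case. Under orthogonal design, we also find the sharp worst-case cost of reconciling coefficient estimates.

**Keywords:** false discovery rate; Lovász local lemma; multi-layer group structure; overlapping groups; sleeping experts.

## 1 Introduction

When features outnumber samples, prior knowledge of how they are organized can greatly help variable selection. Yuan and Lin (2006) used disjoint groups in a penalized regression. Jacob et al. (2009) allowed the groups to overlap, and Jain et al. (2016) analyzed a greedy algorithm for that setting. In the Bayesian framework, Zhu et al. (2019) proposed the MOG model, which has a selection indicator at every layer of a "features ⇒ genes ⇒ pathways" structure and a separate sparsity level for every group. Their simulations suggest that group-specific sparsity improves both selection and false discovery control. Their theory concerns the posterior median under orthogonal design with fixed hyperparameters.

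Overlap puts group-specific models in conflict. Suppose that a pathway rich in signal shares many genes with a pathway that has none. The first calls for liberal selection of the shared genes, and the second calls for no selection. MOG adds the effects contributed by the two pathways, so the second cannot switch off a feature that the first has switched on. Separate analyses suit each pathway, but they disagree about the shared genes. We would like one analysis that is nearly as good, inside every gene and pathway, as an analysis devoted to that group.

Two lines of work bear on this question. In multiple testing, Efron (2008) discussed when classes of hypotheses should be analyzed separately. Barber and Ramdas (2017) and Katsevich and Sabatti (2019) controlled the proportion of falsely selected groups in each layer. Katsevich et al. (2023) controlled the false discovery rate (FDR) after the discoveries pass through a filter. These procedures do not guarantee that one list competes with a separate analysis inside each overlapping group.

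In learning theory, Freund et al. (1997) showed how to combine $m$ "specialists", or sleeping experts, each of which predicts only some of the observations. The combination loses at most $\log m$ in log likelihood to each specialist on its own observations. This result underlies much of multi-group learning (Blum and Lykouris, 2020; Tosh and Hsu, 2022). Bounds in terms of VC dimension are also available, up to logarithmic factors (Okoroafor, 2026). The price $\log m$ charges a gene for every other group in the database, including those with which it shares nothing.

We determine the true price. Theorem 1 shows that the attainable price vectors are described by the region that Shearer (1985) found for the local lemma of Erdős and Lovász (1975). The characterization holds for every structure and every order of the features, and it is attained by an explicit modification of Bayes' rule. To our knowledge, neither this characterization nor an $O(\log\Delta)$ price for general overlap was known. We then use it for variable selection and coefficient estimation, with lower bounds for both.

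Section 2 describes the methods. Section 3 proves the characterization and analyzes a polynomial-time variant. Section 4 gives the two applications, and Section 5 discusses limitations.

## 2 Methods

### 2.1 Review of sequential Bayesian pooling

Let $G_1,\dots,G_m$ be nonempty subsets that cover the features $\{1,\dots,p\}$. The list contains the groups of all layers, each identified with the features below it. Write $A_j=\{k:j\in G_k\}$ for the groups containing feature $j$.

The *overlap graph* $\Gamma$ on $[m]=\{1,\dots,m\}$ joins distinct $k$ and $k'$, written $k\sim k'$, when $G_k\cap G_{k'}\neq\emptyset$. Every $A_j$ is a clique. Let $\Gamma[k]$ consist of $k$ and its neighbors, and let $\Delta$ be the maximum degree. If groups have at most $s$ features and each feature lies in at most $d$ groups, then $\Delta\le s(d-1)$.

We visit the features in order. At feature $j$, a *pooling rule* chooses a probability vector $(\lambda_{jk})_{k\in A_j}$ using the past. Each group $k\in A_j$ then receives a score $\ell_{jk}>0$, and the pooled score is

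$$\bar\ell_j=\sum_{k\in A_j}\lambda_{jk}\ell_{jk}.$$

The rule *attains the price* $c=(c_1,\dots,c_m)$ if, for all scores,

$$\prod_{j\in G_k}\bar\ell_j\ \ge\ e^{-c_k}\prod_{j\in G_k}\ell_{jk},\qquad k=1,\dots,m.\tag{1}$$

In the basic example, feature $j$ has an observation $y_j$, and group $k$ has its own Bayesian model for $(y_j)_{j\in G_k}$. The score $\ell_{jk}$ is that model's predictive density at $y_j$. The product on the right of (1) is then the group's marginal likelihood. The left side uses one predictive density per feature, common to all groups.

The rule of Freund et al. (1997) keeps weights $a_k$, takes $\lambda_{jk}\propto a_k$, and updates

$$a_k\leftarrow a_k\,\ell_{jk}/\bar\ell_j,\qquad k\in A_j.\tag{2}$$

This preserves $\sum_k a_k$, so equal initial weights attain $c_k=\log m$.

### 2.2 POG: pooling over overlapping groups

For $B\subseteq[m]$ and $a\in[0,\infty)^m$, define the independence polynomial

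$$Z_B(a)=\sum_{I\subseteq B,\ I\text{ independent in }\Gamma}(-1)^{|I|}\prod_{k\in I}a_k .$$

Write $Z=Z_{[m]}$. Shearer's region is

$$\mathcal S=\{a\in[0,\infty)^m:\ Z_B(a)>0\text{ for all }B\subseteq[m]\}.$$

POG starts from $a=e^{-c}=(e^{-c_1},\dots,e^{-c_m})\in\mathcal S$. At feature $j$ it takes

$$\lambda_{jk}\ \propto\ a_k\,Z_{[m]\setminus\Gamma[k]}(a),\qquad k\in A_j,\tag{3}$$

and then applies (2).

**Remarks:**

(1) If all groups meet one another, then $\mathcal S=\{a:\sum_k a_k<1\}$ and POG is the classical rule.

(2) The correction factor in (3) cannot be replaced by a good choice of initial weights. Let $\Gamma$ be a path in which adjacent groups share two features. Visit one feature of each pair from left to right, and then the others from right to left. Some group starts with at most a fraction $1/m$ of the total weight. Under the classical rule, suitable scores move nearly all weight on its left to it in the first sweep, and nearly all weight on its right in the second. Its price is therefore at least $\log m$. POG pays $1+\log3$.

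### 2.3 FPOG: pooling in polynomial time

Evaluating (3) may take exponential time. The following variant adapts the freezing technique of Beck (1991) and Alon (1991).

Assume $\Delta\ge2$ and put $\nu=\lceil\log m/\log\Delta\rceil$. Let $\Gamma^i$ join vertices at distance at most $i$ in $\Gamma$. Let $\mathcal T$ be the family of $\nu$-element sets that are independent in $\Gamma$ and connected in $\Gamma^3$, and define

$$F(a)=\sum_{T\in\mathcal T}\prod_{k\in T}a_k .$$

FPOG keeps two weight vectors $a$ and $w$, with all entries initially 1. Group $k$ is *frozen* once $a_k\ge\Delta^7$.

- If $A_j$ has no frozen group, take $\lambda_{jk}\propto a_k\,\partial F/\partial a_k$, or uniform weights if these all vanish. Apply (2) to $a$.
- Otherwise, take $\lambda_{jk}\propto w_k$ and apply (2) to $w$.

### 2.4 KOG: variable selection for general outcomes

Let $X$ be an $n\times p$ covariate matrix and $Y$ the outcomes, with i.i.d. samples. The outcome may be continuous, binary, censored or of any other type, and $p$ may exceed $n$. Feature $j$ is *null* if $Y$ is independent of $X_j$ given the other features.

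We assume exact model-X knockoffs $\tilde X$, which can be generated when the covariate distribution is known. Thus $\tilde X$ is independent of $Y$ given $X$, and swapping any columns of $X$ with their copies preserves the law of $[X,\tilde X]$. We use the following fact (Candès et al., 2018, Section 3): swapping any set of null columns preserves the joint law of $([X,\tilde X],Y)$.

We mask the data in the manner of Spector and Fithian (2022). Draw independent fair signs $\zeta_1,\dots,\zeta_p$, and swap pair $j$ when $\zeta_j=-1$. Let $\mathcal D$ consist of the swapped matrix and $Y$. The law of $\mathcal D$ given $\zeta$ does not depend on the null signs. Hence:

$$\text{given }\mathcal D\text{ and the non-null signs, the null signs are independent and fair.}\tag{4}$$

A *selection rule* for group $k$ is a vector $h\in\{-1,0,1\}^{G_k}$ computed from $\mathcal D$. It guesses each sign or abstains, and it selects the features that it guesses correctly. Its numbers of selections and misses are

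$$R_k(h)=\#\{j\in G_k:h_j=\zeta_j\},\qquad N_k(h)=\#\{j\in G_k:h_j=-\zeta_j\}.$$

Group $k$ supplies a family $\mathcal H_k$ of at most $H_k$ rules, including $h=0$. The family may depend on $\mathcal D$, but $H_k$ is fixed.

For example, the group may use its own knockoff statistic $W$, for which swapping pair $j$ changes the sign of $W_j$ and nothing else. One choice is the difference of posterior inclusion probabilities in an indicator model that treats each feature and its copy alike. For $t>0$, the rule $h_j=\operatorname{sgn}(W_j(\mathcal D))\,1\{|W_j|\ge t\}$ selects the features with $W_j\ge t$ in the original data. Its misses are those with $W_j\le-t$. Hence $H_k=|G_k|+1$ covers every threshold that the knockoff filter (Barber and Candès, 2015) could choose for that group.

Fix $0<q<\alpha<1$ and $0<\eta\le1/6$, and define

$$g(1)=2-e^{-\eta q},\qquad g(0)=1,\qquad g(-1)=2-e^{\eta}.$$

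At feature $j$, KOG takes three steps.

1. Each group $k\in A_j$ puts probability $\pi_{jk}(h)\propto\prod_{i\in G_k,\,i<j}g(h_i\zeta_i)$ on $h\in\mathcal H_k$.
2. Draw $k$ from the pooling weights $\lambda_j$, and then draw $h$ from $\pi_{jk}$. Select feature $j$ if $h_j=\zeta_j$.
3. Update the pooling rule with the scores $\ell_{jk}=\sum_h\pi_{jk}(h)\,g(h_j\zeta_j)$ for all $k\in A_j$.

Any two scores have ratio less than 2. The output is a single set of features.

### 2.5 Comparison to existing methods

Table 1: Ways of combining group-specific analyses

| Method | One answer per feature | Price per group | Polynomial time |
|---|---|---|---|
| Separate analyses | ✗ | $0$ | ✓ |
| Freund et al. (1997) | ✓ | $\log m$ | ✓ |
| POG | ✓ | $1+\log(\Delta+1)$, or any $c$ with $e^{-c}\in\mathcal S$ | not claimed |
| FPOG (bounded score ratios) | ✓ | $O(\log\Delta+\log\log m)$ | ✓ |

Several ingredients are borrowed. Lemma 1 below is standard (Shearer, 1985; Scott and Sokal, 2005). Harvey et al. (2018) used the linearity of $Z$ on cliques in a rounding algorithm for the local lemma, where the algorithm chooses the outcomes. Here the outcomes are arbitrary and the algorithm chooses the forecasts. Exponential supermartingales were used to bound false discoveries by Katsevich and Ramdas (2020).

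## 3 Optimality of the pooling rule

Separating the independent sets that contain $k$ gives

$$Z_B=Z_{B\setminus\{k\}}-a_kZ_{B\setminus\Gamma[k]},\qquad k\in B.\tag{5}$$

An independent set meets a clique $A$ at most once, so

$$Z=Z_{[m]\setminus A}-\sum_{k\in A}a_kZ_{[m]\setminus\Gamma[k]}.\tag{6}$$

Since $A\subseteq\Gamma[k]$ for $k\in A$, none of the $Z$ terms on the right of (6) involves $(a_k)_{k\in A}$. Thus $Z$ is jointly affine in these coordinates.

**Lemma 1.**

*(a) If $a\ge0$ and $Z_B(a)\ge0$ for all $B$, then $Z_B(a)$ is nonincreasing in $B$.*

*(b) A continuous path in $[0,\infty)^m$ that starts in $\mathcal S$, and along which $Z>0$, stays in $\mathcal S$.*

*(c) If $x\in(0,1)^m$ and $0\le a_k\le x_k\prod_{k'\sim k}(1-x_{k'})$ for all $k$, then $a\in\mathcal S$.*

Proof: Part (a) follows from (5).

For (b), at a first exit from $\mathcal S$ all $Z_B$ are nonnegative and one is zero. Part (a) then gives $Z\le0$, a contradiction.

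For (c), we show by induction on $|B|$ that $Z_B\ge(1-x_k)Z_{B\setminus\{k\}}>0$ for $k\in B$, starting from $Z_\emptyset=1$. Removing the neighbors of $k$ one at a time, the induction hypothesis gives

$$Z_{B\setminus\{k\}}\ge Z_{B\setminus\Gamma[k]}\prod_{k'\sim k}(1-x_{k'}).$$

Hence $a_kZ_{B\setminus\Gamma[k]}\le x_kZ_{B\setminus\{k\}}$, and (5) completes the step. ■

**Theorem 1.** *Fix any group structure and any order of the features.*

*(a) If $e^{-c}\in\mathcal S$, then POG attains the price $c$.*

*(b) If $e^{-c}$ is outside the closure of $\mathcal S$, then no pooling rule attains $c$. Indeed, there are group models with finitely many outcomes for which every sequential forecaster violates (1) on some data. This holds even if the forecaster knows the models and is not restricted to mixtures.*

Proof of (a): Suppose that $a\in\mathcal S$ has positive entries before feature $j$. Then the weights (3) are well defined. The update (2) multiplies the sum in (6), with $A=A_j$, by

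$$\sum_{k\in A_j}\lambda_{jk}\,\ell_{jk}/\bar\ell_j=1 .$$

So the update leaves $Z$ unchanged. Because $Z$ is affine in the updated coordinates, it is constant and positive on the segment from the old vector to the new one. By Lemma 1(b), the new vector is in $\mathcal S$.

After the last feature we therefore have $1-a_k=Z_{\{k\}}(a)>0$. Since

$$a_k=e^{-c_k}\prod_{j\in G_k}\ell_{jk}/\bar\ell_j,$$

this proves (1).

Proof of (b): The path $te^{-c}$, $0\le t<1$, starts in $\mathcal S$ and must leave it. By Lemma 1(b), there is $t\in(0,1)$ with $Z(te^{-c})\le0$. Choose $\delta\in(0,1)$ with $t<(1-\delta)^p$.

Let $y_j$ take values in $A_j$. Under the model of group $k$, the observations in $G_k$ are independent, all values have positive probability, and $y_j=k$ has probability at least $1-\delta$.

Suppose that a forecaster satisfies (1) on all data. Its forecast for $y_j$ is a probability vector $\mu$ on $A_j$. All entries of $\mu$ are positive, since the right side of (1) is always positive.

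We construct data while tracking a vector $b$, initially $te^{-c}$. At feature $j$, for each $k\in A_j$, form $b^{(k)}$ from $b$ by replacing $b_k$ with $b_k/\mu_k$ and setting the other coordinates in $A_j$ to zero. Then $b=\sum_k\mu_kb^{(k)}$, and (6) gives

$$Z(b)=\sum_{k\in A_j}\mu_kZ(b^{(k)}).$$

Choose $k$ with $Z(b^{(k)})\le Z(b)$. Set $y_j=k$ and replace $b$ by $b^{(k)}$. At the end, $Z(b)\le0$.

A coordinate that becomes zero stays zero. So the final $b$ has at most one nonzero coordinate in each $A_j$. Its support is thus independent in $\Gamma$, and $Z(b)=\prod_k(1-b_k)$. If $b_k>0$, then $y_j=k$ for every $j\in G_k$, and (1) gives

$$b_k=\frac{te^{-c_k}}{\prod_{j\in G_k}\bar\ell_j}\le\frac{t}{(1-\delta)^p}<1 .$$

Hence $Z(b)>0$, a contradiction. ■

**Corollary 1.** *Let $\Delta_k$ be the larger of 1 and the maximum degree of a vertex in $\Gamma[k]$. POG attains $c_k=1+\log(1+\Delta_k)$. For every structure with $\Delta\ge3$, the infimum $c^*$ of the prices attainable in common by all groups satisfies*

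$$\log\Delta-\log\log\Delta\ \le\ c^*\ \le\ 1+\log(\Delta+1).$$

Proof: Put $x_k=1/(1+\Delta_k)$. If $k$ has degree $d\ge1$, each neighbor has $x_{k'}\le1/(1+d)$, so $\prod_{k'\sim k}(1-x_{k'})\ge1/e$. The product is 1 if $d=0$. Lemma 1(c) and Theorem 1(a) give the upper bounds.

Now suppose that a common price $c$ is attainable, and set every coordinate of $a$ equal to $e^{-c}$. By Theorem 1(b), all $Z_B(a)\ge0$. Lemma 1(a) and (5) give $Z_B\le(1-e^{-c})Z_{B\setminus\{k\}}$ for $k\in B$. For a vertex $k$ of degree $\Delta$, it follows that

$$0\le Z_{\Gamma[k]}=Z_{\Gamma[k]\setminus\{k\}}-e^{-c}\le\exp(-\Delta e^{-c})-e^{-c}.$$

Thus $ce^c\ge\Delta$. Either $c\ge\log\Delta$ or $e^c\ge\Delta/\log\Delta$, and both cases give the lower bound. ■

**Theorem 2.** *Suppose that $\Delta\ge2$ and $\ell_{jk}\le\rho\,\ell_{jk'}$ for all $j$ and all $k,k'\in A_j$. Then FPOG satisfies (1) with*

$$c_k=9\log(\Delta+1)+\log\log_2m+\log\rho .$$

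*Its number of arithmetic operations is polynomial in $m$ and $p$, with an exponent that does not depend on $\Delta$.*

Proof: The degrees of $\Gamma^3$ are at most $\Delta^3$. Each $T\in\mathcal T$ is the vertex set of a walk with $2(\nu-1)$ steps in $\Gamma^3$, obtained by traversing a spanning tree. There are at most $m\Delta^{6(\nu-1)}$ such walks. Since $\Delta^{\nu-1}<m\le\Delta^\nu$, this number is at most $m^7$ and is less than $\Delta^{7\nu}$. Enumerating the walks gives the claim about computation.

Like $Z$, the polynomial $F$ is affine on each clique. The updates therefore preserve $F=|\mathcal T|<\Delta^{7\nu}$. Consequently, no member of $\mathcal T$ ever consists entirely of frozen groups. A frozen coordinate of $a$ is never updated again, so $a_k\le\rho\Delta^7$ throughout.

Let $C$ be a connected component, in $\Gamma^2$, of the final set of frozen groups. We claim that $|C|\le(\nu-1)(\Delta+1)$. Otherwise, start with a set $T$ containing one vertex of $C$. While $|T|<\nu$, the set $\Gamma[T]=\bigcup_{k\in T}\Gamma[k]$ does not cover $C$. By connectivity, some vertex of $C\setminus\Gamma[T]$ lies within distance 2 of $C\cap\Gamma[T]$. Its distance from $T$ is 2 or 3, and we add it to $T$. This builds a completely frozen member of $\mathcal T$, a contradiction.

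The sets $\Gamma[C]$ for different components are disjoint. Every update of $w$ takes place within one of them and preserves its total weight. Hence

$$w_k\le\max\{1,(\nu-1)(\Delta+1)^2\}\le(\Delta+1)^2\log_2m .$$

At the end, $\prod_{j\in G_k}\ell_{jk}/\bar\ell_j=a_kw_k$, and the result follows. ■

**Remark:** The proof of Theorem 1(a) requires only that each $A_j$ be a clique of a graph known in advance. It therefore applies to online multi-group learning with adversarially chosen examples. Take losses in $[0,1]$, and let each group use exponential weights with rate $\eta>0$ over $H$ predictors. By (1) and Hoeffding's lemma, the expected regret on a group that is active in $T_k$ rounds is at most

$$\frac{1+\log(\Delta+1)+\log H}{\eta}+\frac{\eta T_k}{8}.$$

Neither the number of groups nor the total number of rounds appears.

## 4 Applications

### 4.1 Variable selection in small-n-large-p regression

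Let $R_k$ be the number of features in $G_k$ that KOG selects, and let $V_k$ be the number of these that are null.

**Theorem 3.** *In the setting of Section 2.4, run KOG with POG or FPOG, and let $c$ be the corresponding price, with $\rho=2$ for FPOG. Put*

$$L_k=c_k+\log H_k,\qquad K_k=\frac{L_k+1}{\eta(\alpha-q)} .$$

*The following hold for every group $k$.*

*(a) (False discoveries.)*

$$E\left[\frac{V_k}{\max(R_k,K_k)}\right]\le\alpha .$$

*Moreover, $P\{V_k>qR_k+(L_k+t)/\eta\}\le e^{-t}$ for all $t>0$.*

*(b) (Power.) For every value of $(\mathcal D,\zeta)$,*

$$E[R_k\mid\mathcal D,\zeta]\ \ge\ \max_{h\in\mathcal H_k}\left\{(1-\eta)R_k(h)-\frac{1+2\eta}{q}N_k(h)\right\}-\frac{L_k}{\eta q}.$$

Proof: Write $g(1)=1+r$ and $g(-1)=1-s$, so that $1-r=e^{-\eta q}$ and $1+s=e^\eta$. The product of the scores of group $k$ telescopes to the average of $\prod_{j\in G_k}g(h_j\zeta_j)$ over $\mathcal H_k$. By (1),

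$$\prod_{j\in G_k}\bar\ell_j\ \ge\ e^{-L_k}(1+r)^{R_k(h)}(1-s)^{N_k(h)}\qquad\text{for every }h\in\mathcal H_k.\tag{7}$$

For (a), condition on $\mathcal D$ and the non-null signs. Reveal the remaining signs and the random draws in the order of the features. Define

$$M_j=\bar\ell_j\exp\big\{\eta\,(1\{j\text{ null}\}-q)\,1\{j\text{ selected}\}\big\}.$$

We show that $M_j$ has conditional mean at most 1 given the past.

If $j$ is non-null, let $u$ and $v$ be the probabilities that the drawn guess is right and wrong. The conditional mean is

$$(1+ru-sv)(1-ru)\le1.\tag{8}$$

If $j$ is null, let $u$ and $v$ be the probabilities of guessing $+1$ and $-1$. Put $\kappa=(1+s)(1-r)-1$, which is positive because $q<1$. By (4), the conditional mean is

$$\begin{aligned}
&\tfrac12(1+ru-sv)(1+\kappa u)+\tfrac12(1+rv-su)(1+\kappa v)\\
&\quad=1+\tfrac12(u+v)(r-s+\kappa)+\tfrac12\kappa\{r(u^2+v^2)-2suv\}\\
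&\quad\le1+\tfrac12(u+v)(r+\kappa+r\kappa-s).
\end{aligned}$$

This is at most 1, since $(1+r)(1+\kappa)=(1-r^2)(1+s)\le1+s$.

Thus $E\prod_{j\in G_k}M_j\le1$. Taking $h=0$ in (7) gives

$$E\,e^{\eta(V_k-qR_k)}\le e^{L_k}.$$

Markov's inequality yields the tail bound. Jensen's inequality yields

$$E(V_k-qR_k)_+\le\eta^{-1}\log(1+e^{L_k})\le(L_k+1)/\eta .$$

The first claim now follows from

$$\frac{V_k}{\max(R_k,K_k)}\le q+\frac{(V_k-qR_k)_+}{K_k}.$$

For (b), condition on $\mathcal D$ and all the signs. Calculation (8) then applies to every feature, so

$$E\Big[e^{-\eta qR_k}\prod_{j\in G_k}\bar\ell_j\ \Big|\ \mathcal D,\zeta\Big]\le1 .$$

By (7) and Jensen's inequality,

$$\eta q\,E[R_k\mid\mathcal D,\zeta]\ge R_k(h)\log(1+r)+N_k(h)\log(1-s)-L_k .$$

The function $f(x)=\log(2-e^x)$ has $f(0)=0$ and $f'(0)=-1$. Also $|f''|\le2$ on $(-\infty,0]$ and $|f''|\le4$ on $[0,1/6]$. Hence $\log(1+r)\ge\eta q(1-\eta)$ and $\log(1-s)\ge-\eta(1+2\eta)$. Dividing by $\eta q$ proves (b). ■

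**Remarks:**

(1) Declare a gene or pathway selected when $R_k\ge K_k$, and report its selected features only in that case. Part (a) then gives ordinary FDR control at level $\alpha$ for each group's report. Any two selected groups agree on their shared features.

(2) Suppose that $\mathcal H_k$ contains the thresholds of the group's own statistic, and that the knockoff filter applied to $G_k$ alone at level $\alpha'$ makes $R$ discoveries. Its rule has $N_k(h)\le\alpha'R$. On the same data, the expected number of KOG discoveries in $G_k$ is at least

$$\{1-\eta-(1+2\eta)\alpha'/q\}\,R-L_k/(\eta q).$$

The leading factor tends to $1-\alpha'/\alpha$ as $\eta\to0$ and $q\to\alpha$.

(3) With POG, $q=\alpha/2$ and $\eta=1/6$, both the floor in (a) and the additive loss in (b) are at most $12\{2+\log(\Delta+1)+\log H_k\}/\alpha$.

The next theorem shows that this dependence on $\Delta$ and $\alpha$ is necessary for all procedures, sequential or not.

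**Theorem 4.** *Let $\Delta\ge3$ and $0<\alpha\le1/14$. There are a two-layer structure of maximum degree $\Delta$, a family of distributions with exact knockoffs, and two rules per group with the following property. Suppose that a possibly randomized procedure satisfies, for some $K>0$, every group and every distribution in the family,*

$$E\left[\frac{V_k}{\max(R_k,K)}\right]\le\alpha,\qquad E[R_k\mid\mathcal D,\zeta]\ge\tfrac12R_k(h)-K\ \text{ whenever }h\in\mathcal H_k\text{ has }N_k(h)=0 .$$

*Then $K>\log(\Delta)/(112\alpha)$.*

Proof: Put $\gamma=7\alpha\le1/2$ and $b=\lfloor\log(\Delta)/(2\gamma)\rfloor\ge1$. Take $\Delta$ disjoint genes with $b$ features each, and one pathway equal to their union.

Let $n=1$, let $X$ be uniform on $\{-1,1\}^p$, and take $\tilde X=-X$, which is an exact knockoff. The outcome is categorical, with values in $\{-1,1\}^p$. Its $j$th component $Y_j$ equals $X_j$ if $j$ is non-null, and is an independent fair sign otherwise. The family allows every set of nulls. The two rules are $0$ and $h_j=(\zeta_jX_j)Y_j$. The latter is computed from $\mathcal D$, and $h_j\zeta_j=X_jY_j$.

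Make each feature null independently with probability $2\gamma$. The products $X_jY_j$ are then independent and negative with probability $\gamma$. Given all the data, each feature is null with probability at least $\gamma$. The pathway counts $V$ and $R$ therefore satisfy

$$\alpha\ge E\frac{V}{\max(R,K)}\ge\gamma\,E\min(1,R/K).\tag{9}$$

Call a gene *perfect* if all its products are positive. This has probability $(1-\gamma)^b\ge e^{-2\gamma b}\ge1/\Delta$. So a perfect gene exists with probability at least $1-1/e$.

Suppose that $K\le b/4$. Let $R'$ be the number of selections in the first perfect gene, or zero if there is none. When such a gene exists, the power condition gives $E[R'\mid\mathcal D,\zeta]\ge b/4$. Also $\min(1,R/K)\ge R'/b$. Then (9) gives $\alpha\ge7\alpha(1-1/e)/4>\alpha$, a contradiction. Hence $K>b/4\ge\log(\Delta)/(112\alpha)$. ■

**Remark:** Some proportional loss relative to a separate analysis at the same level is also unavoidable. In the same model, take $\alpha<1/4$ and a group of $b$ features with $\gamma=2\alpha$. Place it inside a larger group that has $2b$ further features, all non-null. As $b\to\infty$, the knockoff filter for the larger group, with $W_j=X_jY_j$, makes $(3-2\alpha+o_P(1))b$ discoveries. Control in the smaller group with $K\le b$ allows at most $b/2$ expected discoveries there, by (9). It thus allows at most $5b/2$ in the larger group.

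### 4.2 Coefficient estimation under orthogonal design

Let $Y=X\beta+\epsilon$, with $X^TX=nI$, $\epsilon\sim N(0,\sigma^2I)$ and $\sigma$ known. Put $\theta=\sqrt n\,\beta/\sigma$. The standardized least squares estimates $y_j\sim N(\theta_j,1)$ are independent. Let group $k$ have any proper prior $\Pi_k$ on $\theta_{G_k}$, and let $P_k$ be the resulting marginal law of $y_{G_k}$.

**Theorem 5.** *If $e^{-c}\in\mathcal S$, there is one estimator $\hat\theta$ such that, for all $\theta\in\mathbb R^p$ and all $k$,*

$$E\|\hat\theta_{G_k}-\theta_{G_k}\|^2\le2\,\mathrm{KL}\big(N(\theta_{G_k},I)\,\|\,P_k\big)+2c_k.\tag{10}$$

*In particular, any fixed group estimates $b^{(k)}\in\mathbb R^{G_k}$ can be reconciled so that*

$$E\|\hat\theta_{G_k}-\theta_{G_k}\|^2\le\|b^{(k)}-\theta_{G_k}\|^2+C\quad\text{for all }\theta\text{ and }k,\tag{11}$$

*with $C=2+2\log(\Delta+1)$. Over structures of maximum degree $\Delta$ and all group estimates, the best $C$ is $(2+o(1))\log\Delta$ as $\Delta\to\infty$.*

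Proof: Let $\phi$ be the standard normal density. We first show that every prior $Q$ on $\mathbb R$ has an estimator $\delta_Q$ satisfying, for all $\vartheta\in\mathbb R$,

$$E_{y\sim N(\vartheta,1)}(\delta_Q(y)-\vartheta)^2\le2\,\mathrm{KL}\big(N(\vartheta,1)\,\|\,Q*\phi\big).\tag{12}$$

This is a consequence of the relation between mismatched estimation and relative entropy (Verdú, 2010), and we include the argument.

Let $U_t=t\vartheta+B_t$ with $B$ a standard Brownian motion. Let $\mu_t$ be the posterior mean given $U_t$ under $Q$. The process

$$\Lambda_t=\int\exp\{(u-\vartheta)B_t-t(u-\vartheta)^2/2\}\,Q(du)$$

has mean 1 and satisfies $d\Lambda_t=\Lambda_t(\mu_t-\vartheta)\,dB_t$ for $t>0$. On $[t_0,1]$ with $t_0>0$, the posterior mean grows at most linearly in $|U_t|$. Itô's formula therefore gives

$$\tfrac12\int_{t_0}^1E(\mu_t-\vartheta)^2dt=E\log\Lambda_{t_0}-E\log\Lambda_1\le-E\log\Lambda_1 .$$

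The last quantity is the divergence in (12). Let $t_0\to0$ and set $\delta_Q(y)=E[\int_0^1\mu_t\,dt\mid U_1=y]$. This does not depend on $\vartheta$, since $U_1$ is sufficient. Jensen's inequality proves (12).

Now let $Q_{jk}$ be the posterior of $\theta_j$ under $\Pi_k$, given the earlier observations in $G_k$. Run POG with $\ell_{jk}=(Q_{jk}*\phi)(y_j)$. Put $Q_j=\sum_k\lambda_{jk}Q_{jk}$ and $\hat\theta_j=\delta_{Q_j}(y_j)$. The prior $Q_j$ depends only on earlier observations, and $(Q_j*\phi)(y_j)=\bar\ell_j$. By (12) and (1),

$$E\|\hat\theta_{G_k}-\theta_{G_k}\|^2\le2E\sum_{j\in G_k}\log\frac{\phi(y_j-\theta_j)}{\bar\ell_j}\le2E\sum_{j\in G_k}\log\frac{\phi(y_j-\theta_j)}{\ell_{jk}}+2c_k .$$

This is (10). Point-mass priors and Corollary 1 give (11) when $\Delta\ge1$. For disjoint groups there is nothing to reconcile.

For the lower bound, take $\Delta$ singleton groups and their union. Fix $\varepsilon\in(0,1)$ and put $z=\sqrt{2(1-\varepsilon)\log\Delta}$. The union proposes the estimate 0, and each singleton proposes $z$. Suppose that (11) holds with $C\le2\log\Delta$.

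At $\theta=0$, some $j$ has $P_0(|\hat\theta_j|>1)\le C/\Delta$. At $\theta=ze_j$, the likelihood ratio against $\theta=0$ is at most $\exp(z^2/2+z^{3/2})$ on the event $y_j\le z+\sqrt z$. Hence

$$P_{ze_j}(|\hat\theta_j|>1)\le P\{N(0,1)>\sqrt z\}+\frac C\Delta\exp(z^2/2+z^{3/2})\to0 .$$

Applying (11) to the singleton $\{j\}$ gives $C\ge(1-o(1))(z-1)^2$. Since $\varepsilon$ is arbitrary, the lower bound follows. ■

**Remark:** Give each group a spike-and-slab prior with its own $Beta(1,1)$ proportion, as in Zhu et al. (2019), and a fixed slab $N(0,\tau^2)$. Suppose that $G_k$ has $p_k$ features, of which $s_k$ have nonzero effects, all with $|\theta_j|\le\tau$. The true support has prior probability $1/\{(p_k+1)\binom{p_k}{s_k}\}$. Each nonzero coordinate adds at most $\frac12\log(1+\tau^2)$ to the divergence. Therefore

$$E\|\hat\beta_{G_k}-\beta_{G_k}\|^2\le\frac{2\sigma^2}{n}\left\{\log\binom{p_k}{s_k}+\frac{s_k}2\log(1+\tau^2)+\log(p_k+1)+1+\log(1+\Delta_k)\right\}.$$

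A single estimator thus adapts to the sparsity of every group in every layer, whatever the effects outside that group.

## 5 Conclusions

Group-specific models can be reconciled at a price set by the overlap graph. For sequential prediction, Shearer's region describes the attainable prices exactly, up to its boundary. The best common price is $(1+o(1))\log\Delta$ for every structure as $\Delta\to\infty$. The same quantity governs the worst-case cost of within-group false discovery control and of reconciling coefficient estimates.

The results have several limitations. They concern new pooling procedures rather than the MOG posterior itself. POG may require exponential time, and we do not know whether the $\log\log m$ term in FPOG can be removed. KOG needs exact knockoffs, and its output depends on random draws and on the order of the features. Its constants have not been tuned, so the guarantees are informative only in groups with many discoveries, and we report no numerical study. Finally, if one group contains all the features, then $\Delta=m-1$. A common price near $\log m$ is then unavoidable, although Theorem 1 still describes how unequal prices can be traded among the groups.
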